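# BisectDANE: The Round Complexity of Federated Newton-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Newton-type methods such as FedDANE rest on the premise that averaged local proximal steps can replace a centralized Newton step. Existing guarantees remain polynomial in the condition number $\kappa$ unless the local Hessians are close to one another. We measure the premise directly, by a constant $B$ that we call proximal dissimilarity. It is bounded whenever gradient dissimilarity or relative Hessian dissimilarity is, and it can be constant when both are large. For convex quadratics, we show that the optimal number of communication rounds is
$$\min_{h=0,1,2,\dots} B^{h}\,\kappa^{1/2^{h+1}}\cdot\log(1/\epsilon),$$
up to absolute constants multiplying $B$ and the whole expression. For fixed $B$ this is $(\log\kappa)^{\log_2B\pm O(1)}\log(1/\epsilon)$. Heterogeneous problems can thus be solved in polylogarithmically many rounds, with heterogeneity setting the exponent. The upper bound uses FedDANE's local subproblem unchanged, and extends to self-concordant losses and to freshly sampled devices. The lower bound holds for span methods with unlimited local computation.

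## I. Introduction

In federated learning, local computation is cheap and communication is expensive. Newton-type methods appear well suited to this setting, since Newton's method is insensitive to conditioning and each device can invert its own Hessian. DANE [1] realizes this promise when the local Hessians are similar.

Li et al. [2] carried DANE over to heterogeneous networks with low participation. Their method, FedDANE, received only a guarantee of gradient-descent type, and it lost to simpler baselines in their experiments. They called for a better theory of heterogeneity and device sampling. The underlying question is whether local solves can remove the cost of ill-conditioning when the devices have very different curvature.

To answer it, we compare the average of the local proximal steps with the centralized proximal step, at every value of the proximal parameter $\mu$. The worst ratio is $B^2$. This quantity tolerates different local minimizers, singular local Hessians, and constant-factor sampling error in each Hessian. Define
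$$\Psi(\kappa,B)=\min_{h=0,1,2,\dots}B^h\kappa^{1/2^{h+1}}.$$
For $B\ge10$ and $\kappa\ge4$, we prove that the optimal number $T$ of rounds for relative accuracy $\epsilon$ on quadratics satisfies
$$\tfrac18\,\Psi(\kappa,B/10)\log\tfrac1\epsilon-1\;\le\;T\;\le\;4\,\Psi(\kappa,68B)\left\lceil4\log\tfrac1\epsilon\right\rceil. \tag{1}$$

The term $h=0$ is the $\sqrt\kappa$ rate of accelerated gradient descent. Each further square root costs a factor of order $B$, and this price is unavoidable. For bounded $B$, the dependence on $\kappa$ improves exponentially. In contrast, FedDANE with its best fixed $\mu$ can need $\Omega(\kappa)$ rounds even when $B\le\sqrt6$.

Our method, BisectDANE, repeatedly splits the range of curvatures at its geometric midpoint. Our lower bound uses a recursive construction in which the difficulty multiplies from level to level while the dissimilarity stays fixed.

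## II. Related Work

**Newton-type Methods under Similarity.** Suppose the objective is $\alpha$-strongly convex and the local Hessians are within $\delta$ of their mean. Then $\sqrt{\delta/\alpha}\log(1/\epsilon)$ is the optimal order of rounds for span methods [3, 4]. DiSCO [5] and SPAG [6] precondition with a local loss, and the latter exploits multiplicative similarity. Wang [7] studies Hessian similarity with capped participation. These guarantees become polynomial in $\kappa$ when each device lacks a direction of high curvature that other devices have. Where the local Hessians are close, these methods remain preferable to ours.

**Gradient Dissimilarity and Proximal Methods.** FedProx [8] and FedDANE [2] assume $\mathbb E_k\|\nabla F_k\|^2\le B^2\|\nabla f\|^2$, which forces the devices to share stationary points [9]. SCAFFOLD [10] permits an additive constant. For quadratics, either condition implies ours. Averaged Moreau envelopes at a fixed parameter have been used under interpolation [11, 12]. Charles and Konečný [13] show that the surrogates induced by local updates trade accuracy for conditioning. We combine many such surrogates into a preconditioner, which leaves the minimizer unchanged.

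**Multilevel Methods.** Cycling through shifts gives logarithmic dependence on $\kappa$ in the classical ADI method for commuting matrices [14]. Our condition is a form of K-closedness from interpolation theory [15]. The upper bound borrows recursive polynomial acceleration from Axelsson and Vassilevski [16], and its two-level preconditioner has the auxiliary-space form of Xu [17]. The lower bound uses the two-device chain of Arjevani and Shamir [3], with its scalar coefficients replaced by matrices. To our knowledge, the bisection scheme, those matrices, and the rate (1) are new.

## III. Methods

### A. Problem Setup

We minimize $f(w)=\mathbb E_kF_k(w)=\sum_{k=1}^Np_kF_k(w)$ over $\mathbb R^d$. Except in Section IV-C, each $F_k$ is quadratic, with an arbitrary linear term and Hessian $H_k$. We assume
$$0\preceq H_k\preceq LI,\qquad H:=\mathbb E_kH_k\succeq\alpha I,\qquad \kappa:=L/\alpha .$$
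Let $w^*$ be the minimizer, $f^*=f(w^*)$, and $\Delta=f(w^0)-f^*$. A round consists of a broadcast, local computation, and a reply.

For $X\succeq0$, write $X[v]=v^\top Xv$ and $\|v\|_X=X[v]^{1/2}$. For $\mu>0$, define the parallel sum $X{:}\mu=\mu X(X+\mu I)^{-1}$. It satisfies
$$(X{:}\mu)[v]=\min_u\;X[u]+\mu\|u-v\|^2. \tag{2}$$
Hence $X{:}\mu$ is monotone in both arguments, is at most $X$ and at most $\mu I$, and obeys $(cX){:}(c\mu)=c(X{:}\mu)$. We put
$$A_\mu=\mathbb E_k(H_k{:}\mu)\preceq H .$$

### B. Preliminaries: The FedDANE Subproblem

Given a model $w$, a vector $g$ and a parameter $\mu$, a FedDANE device returns
$$w_k=\arg\min_u\;F_k(u)+\langle g-\nabla F_k(w),u-w\rangle+\tfrac\mu2\|u-w\|^2. \tag{3}$$
For quadratics, $w_k=w-(H_k+\mu I)^{-1}g$. FedDANE takes $g$ to be a gradient estimate. If the server instead sends $g=-\mu v$, it obtains
$$A_\mu v=\mu\,(v+w-\mathbb E_kw_k).$$
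One round therefore multiplies any vector by any $A_\mu$. Devices keep no state, and the server needs only the average reply.

### C. Proposed Method: BisectDANE

Fix a depth $h\ge0$. We form a binary tree of *bands* with root $[\alpha,L]$. A band $[\sigma,\lambda]$ at depth less than $h$ has children $[\sigma,m]$ and $[m,\lambda]$, where $m=\sqrt{\sigma\lambda}$. Subscripts 1 and 2 refer to these children, in that order.

Each band has a matrix $M=A_\lambda+\sigma I$ and two linear routines. The routine $P$ approximates $M^{-1}$. The routine $R$ approximately minimizes $A_\lambda[u]+\sigma\|u-v\|^2$ for a given $v$. No matrix is ever formed.

**Algorithm 1: BisectDANE**

1. For a leaf band, set
$$Q=I/\sigma,\qquad R_0=I,\qquad\beta=2\lambda/\sigma,\qquad n=\lceil2\sqrt{\lambda/\sigma}\,\rceil.$$
2. For any other band, set
$$Q=P_2+R_2P_1R_2^\top,\qquad R_0=R_2R_1,\qquad\beta=5B^2,\qquad n=\lceil16B\rceil.$$
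3. To compute $Pg$, start from $y_0=y_1=0$ and return $y_n/n^2$, where
$$y_{i+1}=2y_i-y_{i-1}+\tfrac4\beta\,Q(i^2g-My_i). \tag{4}$$
4. To compute $Rv$, set $u=R_0v$ and return $u-P(Mu-\sigma v)$.
5. To compute $R^\top g$, set $y=Pg$ and return $R_0^\top(g-My)+\sigma y$.
6. For $t=1,2,\dots$, collect $g_t=\nabla f(w^{t-1})$ and set $w^t=w^{t-1}-\frac12Pg_t$, using the root band.

The separate routine $R$ is what keeps the cost polylogarithmic. Obtaining it by iterating $P$ from scratch would cost an extra factor $\log(\lambda/\sigma)$ at every level.

## IV. Analysis

**Definition 1 (Proximal Dissimilarity).** The matrices $H_k$ have proximal dissimilarity at most $B\ge1$ if
$$H{:}\mu\preceq B^2A_\mu\qquad\text{for every }\mu>0.$$

A centralized damped Newton step from $w$ is $-(H{:}\mu)(w-w^*)/\mu$. If every device instead subtracts the ideal correction $\langle\nabla F_k(w^*),\cdot\rangle$ from its loss and takes a proximal step, the average step is $-A_\mu(w-w^*)/\mu$. Definition 1 compares these two maps.

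**Proposition 2 (Relation to Other Measures).**

(a) If $\mathbb E_kH_k^2\preceq B^2H^2$, the proximal dissimilarity is at most $B$. This holds whenever $\mathbb E_k\|\nabla F_k(w)\|^2\le G^2+B^2\|\nabla f(w)\|^2$ for some $G$ and all $w$.

(b) If $H_k\succeq H/\rho$ for all $k$, one may take $B^2=\rho$. In particular, $B^2=1+\delta/\alpha$ is valid if $\|H_k-H\|\le\delta$ and $H_k\succeq\alpha I$.

(c) If $B$ is valid for $(H_k)$ and $H_k/c_1\preceq H_k'\preceq c_2H_k$ with $c_1,c_2\ge1$, then $\sqrt{c_1c_2}\,B$ is valid for $(H_k')$.

The proof is in Appendix A.

Part (c) matters for sampled data. Consider least squares with centered Gaussian features whose covariances $\Sigma_k$ commute and satisfy $\Sigma_k\preceq\rho\,\mathbb E_j\Sigma_j$. For example, each feature may be seen by a $1/\rho$ fraction of devices, at an arbitrary scale and in an unknown orthonormal basis. With $O(\operatorname{rank}\Sigma_k+\log N)$ samples per device, standard covariance concentration places every $H_k$ within a factor 2 of $\Sigma_k$ with high probability. Then $B^2=4\rho$ is valid, whatever the condition number.

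For an explicit separation, take $s\ge1$ and two equally weighted devices with
$$H_\pm=\begin{pmatrix}1&\pm\sqrt s/2&0\\ \pm\sqrt s/2&s&0\\0&0&s\pm s\end{pmatrix},\qquad \kappa=2s .$$
Comparing with the diagonal parts, (a) and (c) show that $B^2=6$ is valid. However, the gradient dissimilarity is at least $\sqrt s/2$, we have $\delta\ge s$, and $H_-$ is singular.

With full participation, FedDANE's iteration matrix on this example is diagonal. Its third entry is at most $1-s/(2\mu)$, so convergence requires $\mu>s/4$. Its first entry is then at least $1-4/s$. Thus every fixed $\mu$ needs $\Omega(\kappa)$ rounds.

### A. Quadratic Case

**Theorem 3 (Convergence).** Assume proximal dissimilarity at most $B$, and let $h$ attain the minimum in $\Psi(\kappa,68B)$. The root routine satisfies
$$\tfrac18H^{-1}\preceq\tfrac12P\preceq H^{-1},$$
and each outer iteration takes at most $4\Psi(\kappa,68B)$ rounds. For $\epsilon\in(0,1)$, we have $f(w^t)-f^*\le\epsilon\Delta$ after $\lceil4\log(1/\epsilon)\rceil$ outer iterations.

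The proof is in Appendix B. Two child routines of constant quality combine into a preconditioner with condition number $O(B^2)$. Then $O(B)$ accelerated steps restore constant quality.

### B. Lower Bound

We use a span model in the spirit of [3]. A *span method* starts from the shared vector $w^0=0$. In each round, device $k$ may repeatedly form linear combinations, evaluate $\nabla F_k$, and apply $\varphi(H_k)$ for any function $\varphi$. All resulting vectors are then shared. The output lies in the span of the shared vectors.

The model places no limit on local work or on the number of vectors sent. It includes Algorithm 1, FedProx, FedDANE, ADMM, and the exact-gradient versions of FedAvg and SCAFFOLD.

**Theorem 4 (Lower Bound).** Let $B\ge10$, $\kappa\ge4$ and $\epsilon\in(0,1)$. There are two quadratics, with $I\preceq H_k\preceq\kappa I$ and proximal dissimilarity at most $B$, on which every span method needs at least
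$$\tfrac18\Psi(\kappa,B/10)\log(1/\epsilon)-1$$
rounds to reach $f(w)-f^*\le\epsilon\Delta$.

See Appendix C for the proof.

**Corollary 5 (Optimal Rates).** Let $\epsilon\le1/2$ and $\kappa\to\infty$.

(a) For fixed $B\ge20$, the optimal number of rounds lies between
$$(\log\kappa)^{\log_2B-4}\log(1/\epsilon)\quad\text{and}\quad(\log\kappa)^{\log_2B+7}\log(1/\epsilon).$$

(b) For $B=\kappa^\gamma$ with fixed $\gamma>0$, it is $\Theta_\gamma(\kappa^{e(\gamma)}\log(1/\epsilon))$, where $e(\gamma)=\min_h(h\gamma+2^{-h-1})$.

*Proof.* Let $b\ge2$ and $J=\log_b\kappa\ge2$. Then $\log_b\Psi(\kappa,b)=\min_h(h+J2^{-h-1})$. Writing $y=J2^{-h-1}$, the expression being minimized is $\log_2J-1+y-\log_2y$. The quantity $y-\log_2y$ is always positive, and is at most 1 on $[1,2]$. Hence
$$b^{-1}J^{\log_2b}\le\Psi(\kappa,b)\le J^{\log_2b},$$
which gives (a). In (b) the minimizing depths stay bounded, so the constants multiplying $B$ contribute only a constant factor. ∎

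In particular, local computation gives no worst-case gain over $\sqrt\kappa$ when $B\ge\kappa^{1/4}$. The optimal rate is $\kappa^{3/8}$ at $B=\kappa^{1/8}$, and $\kappa^{1/4}$ at $B=\kappa^{1/16}$. No bound of the form $(B\log\kappa)^{O(1)}\log(1/\epsilon)$ is possible.

### C. Non-quadratic Case

For general losses, each device uses its second-order Taylor model at $w^{t-1}$ in (3). Following the damped Newton scheme of [5], the server sets
$$v=\tfrac12Pg_t,\qquad w^t=w^{t-1}-\frac{v}{1+\sqrt{\langle g_t,v\rangle}}.$$

**Theorem 6 (Convergence: Self-concordant Case).** Let $f$ be standard self-concordant. Suppose that at each point of the initial sublevel set, the local Hessians satisfy the bounds of Section III-A and have proximal dissimilarity at most $B$. Then for $\epsilon\le1/2$, the method reaches $f(w^t)-f^*\le\epsilon$ in
$$O\big(\Psi(\kappa,68B)\,(\Delta+\log(1/\epsilon))\big)\quad\text{rounds.}$$

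The proof is in Appendix D.

### D. Low Device Participation

We return to quadratics. Every round now averages over a fresh sample of $K$ devices, drawn independently with probabilities $p_k$. No device has to participate twice.

**Theorem 7 (Convergence with Sampled Devices).** In the setting of Theorem 3, assume also that $H_k\preceq\rho H$ for all $k$. Let $\Psi=\Psi(\kappa,68B)$ and $\zeta^2=\mathbb E_kH^{-1}[\nabla F_k(w^*)]$. There are an absolute constant $C$ and a number of rounds $T=O(\Psi\log(2/\epsilon))$ such that, if
$$K\ge\rho B^2(2\Psi)^C\log(2dT),$$
then with probability at least $9/10$ the output after $T$ rounds satisfies
$$f(w)-f^*\le\epsilon\Delta+O(\zeta^2/K).$$

For fixed $B$ and $\rho$, both the number of rounds and the required number of devices per round are polylogarithmic in $\kappa$, and neither depends on $N$. The last term is the sampling error of the gradient in the Newton norm. The proof is in Appendix E.

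## V. Discussions

The local subproblem of FedDANE is strong enough to overcome ill-conditioning on heterogeneous, sampled devices, provided the server combines its answers across many values of $\mu$. With full participation on quadratics, no other local computation in the span model improves on the resulting rate, apart from the constants in (1).

Our constants are large, and we make no claim about practical performance. The algorithm assumes exact local solves and known bounds on $B$, $\alpha$ and $L$. The lower bound does not cover arbitrary encodings of messages. The optimal participation level in Theorem 7 and an analogue for non-convex losses remain open.

## Appendix

### A. Proof for Proposition 2

(a) For any $X\succeq0$ and vectors $u,v,y$,
$$X[u]+\mu\|v-u\|^2\ge\big(2\langle Xy,u\rangle-X[y]\big)+\big(2\langle Xy,v-u\rangle-\|Xy\|^2/\mu\big).$$
Equality holds when $u=y$ is the minimizer in (2). Thus
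$$(X{:}\mu)[v]=\max_y\;2\langle Xy,v\rangle-X[y]-\|Xy\|^2/\mu .$$
Use a common $y$ for all devices, average, and then maximize over $y$. This gives $A_\mu\succeq H{:}(\mu/B^2)\succeq(H{:}\mu)/B^2$. The gradient condition implies $\mathbb E_kH_k^2\preceq B^2H^2$ by letting $w$ tend to infinity along rays.

(b) We have $H_k{:}\mu\succeq(H/\rho){:}(\mu/\rho)=(H{:}\mu)/\rho$. In the special case, $H\preceq H_k+\delta I\preceq(1+\delta/\alpha)H_k$.

(c) Monotonicity and homogeneity give $H'{:}\mu\preceq c_2(H{:}\mu)$ and $A_\mu\preceq c_1A_\mu'$. ∎

### B. Proof for Theorem 3

Fix a band $[\sigma,\lambda]$. For a vector $v$, put $v^*=\sigma M^{-1}v$ and $\omega^2=(A_\lambda{:}\sigma)[v]$. For every $u$,
$$A_\lambda[u]+\sigma\|u-v\|^2=\omega^2+M[u-v^*]. \tag{5}$$
Call the band *good* if $P$ is symmetric and, for all $v$,
$$\tfrac12M^{-1}\preceq P\preceq M^{-1},\qquad A_\lambda[Rv]+\sigma\|Rv-v\|^2\le2\omega^2. \tag{6}$$

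**Lemma 8.** Suppose $Q\succ0$ and, for some $\chi$ with $2\chi\beta\le n^2$,
$$M/\beta\preceq Q^{-1}\preceq\chi M,\qquad Q^{-1}[R_0v-v^*]\le\chi\omega^2\quad\text{for all }v. \tag{7}$$
Then the band is good.

*Proof.* Define polynomials $\phi_i$ by $\phi_i(\sin^2\vartheta)=\sin^2(i\vartheta)/\sin^2\vartheta$. They satisfy $\phi_0=0$, $\phi_1=1$ and
$$\phi_{i+1}(x)=(2-4x)\phi_i(x)-\phi_{i-1}(x)+2.$$
With $G=QM/\beta$, recurrence (4) gives $y_i=(i^2I-\phi_i(G))M^{-1}g$. Hence
$$P=(I-r(G))M^{-1},\qquad r=\phi_n/n^2.$$
This matrix is symmetric, so step 5 of Algorithm 1 does compute $R^\top$.

On $(0,1]$ we have $0\le r(x)\le\min\{1,1/(n^2x)\}$. The spectrum of $G$ lies in $[1/(\chi\beta),1]$, where $r\le1/2$. This proves the first part of (6).

Next, $Rv-v^*=r(G)(R_0v-v^*)$. The map $G$ is self-adjoint for the $Q^{-1}$ inner product, and $M[y]=\beta\langle y,Gy\rangle_{Q^{-1}}$. Therefore
$$M[Rv-v^*]\le\beta\max_{x\in[0,1]}xr(x)^2\cdot\chi\omega^2\le\omega^2/2 .$$
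Equation (5) completes the proof. ∎

**Leaves.** Here $\sigma I\preceq M\preceq2\lambda I$ and $\sigma\|v-v^*\|^2\le\omega^2$. So (7) holds with $\chi=1$, and $n^2\ge2\beta$.

**Other bands.** Assume both children are good. Their matrices are $M_1=A_m+\sigma I$ and $M_2=A_\lambda+mI$, so $M_1\preceq M\preceq M_2$. Definition 1 gives
$$A_\lambda{:}m\preceq H{:}m\preceq B^2A_m. \tag{8}$$
By (6) for the upper child,
$$A_\lambda[R_2z]+m\|R_2z-z\|^2\le2\min\{A_\lambda[z],\,B^2A_m[z]\}.$$
Since $\sigma\le m$, it follows that
$$M[R_2z]\le A_\lambda[R_2z]+2\sigma\|R_2z-z\|^2+2\sigma\|z\|^2\le4B^2M_1[z], \tag{9}$$
$$M_2[z-R_2z]\le2A_\lambda[z]+2A_\lambda[R_2z]+m\|z-R_2z\|^2\le6A_\lambda[z]. \tag{10}$$

Because $Q=R_2P_1R_2^\top+P_2$, the minimum-norm formula gives
$$Q^{-1}[x]=\min\{P_1^{-1}[z]+P_2^{-1}[y]\;:\;x=R_2z+y\}. \tag{11}$$
Also $M_i\preceq P_i^{-1}\preceq2M_i$. We now verify the three inequalities in (7).

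First, for any decomposition in (11), inequality (9) and Cauchy–Schwarz give
$$M[x]\le\big(2B\|z\|_{M_1}+\|y\|_{M_2}\big)^2\le5B^2\big(M_1[z]+M_2[y]\big).$$
Hence $M\preceq\beta Q^{-1}$.

Second, choosing $z=x$ and using (10) gives $Q^{-1}[x]\le2M_1[x]+12A_\lambda[x]\le14M[x]$.

Third, write
$$R_0v-v^*=R_2(R_1v-v^*)+(R_2v^*-v^*).$$
By (6) for the lower child and $A_m\preceq A_\lambda$,
$$M_1[R_1v-v^*]\le2\big(A_m[R_1v]+\sigma\|R_1v-v\|^2\big)+2\big(A_m[v^*]+\sigma\|v^*-v\|^2\big)\le6\omega^2 .$$
By (10), $M_2[R_2v^*-v^*]\le6\omega^2$. So (11) gives $Q^{-1}[R_0v-v^*]\le24\omega^2$.

Thus (7) holds with $\chi=24$, and $2\chi\beta=240B^2\le n^2$. By induction, every band is good.

**Counting rounds.** Let $C_j$ bound the cost of $P$, $R$ and $R^\top$ at height $j$, and let $q=\kappa^{1/2^{h+1}}$. A leaf uses at most $\lceil2q\rceil$ products with $M$, so $C_0+1\le4q$. Any other band uses at most $n$ such products and $4(n-1)+2$ child calls. Hence
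$$C_j+1\le4n(C_{j-1}+1)\le68B(C_{j-1}+1).$$
Including its gradient round, an outer iteration costs at most $C_h+1\le4q(68B)^h$.

**The root.** Since $H_k\preceq LI$, we have $H/2\preceq A_L\preceq H$. Thus $H/2\preceq M\preceq2H$, and (6) gives $H^{-1}/8\preceq P/2\preceq H^{-1}$. Each outer iteration multiplies $f-f^*$ by at most $(7/8)^2\le e^{-1/4}$. ∎

### C. Proof for Theorem 4

Let $b=B/10\ge1$. Let $h\ge0$ be the least integer for which $q:=\kappa^{1/2^{h+1}}\le4b^2$, and put $n=2^h$. Then $q\ge2$ and $q^{2n}=\kappa$. If $h\ge1$, minimality gives $q>2b$.

We construct matrices $X$ and $X+Z$ that are very far apart, although every mixture of the two has proximal dissimilarity at most $B$.

**Step 1: A recursive linear system.** A system takes a real input, reads real *controls*, and emits real *outputs*. The system $\mathcal T_0(y)$ emits $y$. For $j\ge1$, the system $\mathcal T_j(y)$ does the following:

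1. Run $\mathcal T_{j-1}(y/\sqrt2)$.
2. Read a control $\xi$.
3. Run $\mathcal T_{j-1}(b(y+\xi))$, with new controls.

The full system reads a control $\xi_0$ and runs $\mathcal T_h(b\xi_0)$. Its controls and outputs alternate as $\xi_0,s_0,\dots,\xi_{n-1},s_{n-1}$. Thus $s=S\xi$ for a lower triangular matrix $S$.

There is at most one path from $\xi_i$ to $s_j$. Each factor $b$ on it arises when a different one of $\xi_i,\dots,\xi_j$ is read. Therefore
$$|S_{ji}|\le b^{j-i+1},\qquad S_{n-1,0}=b^{h+1}. \tag{12}$$

Given a price $\pi\ge0$, charge $\xi_j^2$ for each control and $\pi s_j^2$ for each output. The next lemma says that any partial run can be completed cheaply, with a constant independent of the depth.

**Lemma 9.** Fix $\xi$ and an index $\tau$, and let $c=\sum_{j\le\tau}\xi_j^2+\pi\sum_{j<\tau}s_j^2$. There is a vector $\xi'$ that agrees with $\xi$ on indices at most $\tau$ and satisfies
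$$\|\xi'\|^2+\pi\|S\xi'\|^2\le5b^2c+\pi s_\tau^2 .$$
Moreover, if $\xi_\tau=0$, then $\pi s_\tau^2\le2b^2c$.

*Proof.* The least cost of running $\mathcal T_j(y)$ is $V_jy^2$, where
$$V_0=\pi,\qquad V_j=\frac{V_{j-1}}2+\frac{b^2V_{j-1}}{1+b^2V_{j-1}} .$$
The first output of $\mathcal T_j(y)$ is $2^{-j/2}y$. Put $U_j=V_j-2^{-j}\pi$. Then $U_0=0$ and
$$U_j-\frac{U_{j-1}}2=\frac{b^2V_{j-1}}{1+b^2V_{j-1}}\in[0,1],$$
so $0\le U_j\le\min\{2,V_j\}$.

We prove the following claim by induction on $j$. *Stop $\mathcal T_j(y)$ just after any output, and let $c$ be the cost paid before that output. Then the run can be completed at further cost at most $U_jy^2+4b^2c$.*

For $j=0$ nothing remains to be paid. If the stop is in the first copy of $\mathcal T_{j-1}$, finish that copy by induction and run the rest optimally. The further cost is at most
$$\frac{U_{j-1}y^2}{2}+4b^2c+\frac{b^2V_{j-1}}{1+b^2V_{j-1}}\,y^2=U_jy^2+4b^2c.$$

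If the stop is in the second copy, the first copy and the middle control $\xi$ have already cost some $c'\ge V_{j-1}y^2/2+\xi^2$. By induction, the further cost is at most
$$U_{j-1}b^2(y+\xi)^2+4b^2(c-c')\le b^2(2V_{j-1}y^2+4\xi^2)+4b^2(c-c')\le4b^2c .$$
This proves the claim.

For the full system stopped after $s_\tau$, the further cost is at most $U_hb^2\xi_0^2+4b^2(c-\xi_0^2)\le4b^2c$. Adding $c+\pi s_\tau^2$ proves the first assertion.

Now suppose $\xi_\tau=0$. If $\tau=0$, then $s_\tau=0$. Otherwise $\xi_\tau$ is the middle control of some $\mathcal T_j(y)$, and $s_\tau=2^{-(j-1)/2}by$. This is $\sqrt2\,b$ times the first output of that subsystem, which is already charged in $c$. ∎

**Step 2: The matrices.** Let
$$D=\operatorname{diag}(1,q,\dots,q^{n-1}),\qquad W=\frac q{2b}SD,\qquad X=D^2,\qquad Z=W^\top W .$$
By (12), $|W_{ji}|\le q^{j+1}2^{-(j-i+1)}$. For $j>i$ this uses $q>2b$, which holds because then $h\ge1$.

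Row $j$ of $W$ therefore has squared norm at most $q^{2j+2}/3$. The rows with $j<\tau$ together have squared Frobenius norm at most $\frac49q^{2\tau}$. In particular,
$$I\preceq X\preceq X+Z\preceq\kappa I,\qquad \theta:=\max_{v\ne0}\frac{Z[v]}{X[v]}\ge W_{n-1,0}^2=\Big(\frac{qb^h}2\Big)^2. \tag{13}$$

**Lemma 10.** For all $x\in[0,1]$ and $\mu>0$,
$$(X+xZ){:}\mu\;\preceq\;B^2\Big((1-x)(X{:}\mu)+x\big((X+Z){:}\mu\big)\Big).$$

*Proof.* Fix $v$, and let $a$ be the value at $v$ of the form in large parentheses. Monotonicity gives
$$a\ge x(Z{:}\mu)[v],\qquad a\ge(X{:}\mu)[v]\ge\tfrac12\sum_j\min\{q^{2j},\mu\}v_j^2 .$$
If $\mu<1$, the left side of the lemma, evaluated at $v$, is at most $\mu\|v\|^2\le2a$.

Otherwise let $\tau\le n-1$ be the largest index with $q^{2\tau}\le\mu$, and let $\xi=Dv$. Then
$$\sum_{j\le\tau}\xi_j^2+\mu\sum_{j>\tau}v_j^2\le2a. \tag{14}$$

Suppose $W'$ consists of some rows of $W$ and $\|W'\|^2\le\nu\mu$. Then $\|W'v\|\le\|Wu\|+\sqrt{\nu\mu}\,\|v-u\|$ for every $u$. By Cauchy–Schwarz and (2),
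$$x\|W'v\|^2\le(1+\nu)a. \tag{15}$$

Use the price $\pi=x(q/2b)^2$, so that $\pi s_j^2=x(Wv)_j^2$. By (14), and by (15) for the rows $j<\tau$, the cost $c$ in Lemma 9 is at most $4a$. There are two cases.

- **If $\mu\ge q^{2\tau+1}$,** apply (15) to row $\tau$ to get $\pi s_\tau^2\le(1+q/3)a\le3b^2a$. Lemma 9 gives a vector $\xi'$ of total cost at most $23b^2a$.
- **If $\mu<q^{2\tau+1}$,** first replace $\xi_\tau$ by zero, which does not increase $c$. Lemma 9 gives a vector $\xi'$ of total cost at most $28b^2a$. In this case $\mu v_\tau^2\le q(Dv)_\tau^2\le8b^2a$.

Let $u=D^{-1}\xi'$. In both cases $(X+xZ)[u]\le28b^2a$. Since $\mu<q^{2j}$ for $j>\tau$, inequality (14) gives
$$\mu\|u-v\|^2\le8b^2a+2\mu\sum_{j>\tau}(u_j^2+v_j^2)\le8b^2a+2X[u]+4a\le68b^2a .$$
By (2), $((X+xZ){:}\mu)[v]\le96b^2a\le B^2a$. ∎

**Step 3: Two devices.** On $\mathbb R^p$, let $\Pi_1$ be the sum of $\frac12(e_i-e_{i+1})(e_i-e_{i+1})^\top$ over odd $i<p$. Let $\Pi_2$ be the same sum over even $i<p$. Both are orthogonal projections. Put $\bar\Pi=(\Pi_1+\Pi_2)/2$.

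Choose $z$ with $Zz=\theta Xz$ and $X[z]=1$. On $\mathbb R^p\otimes\mathbb R^n$, give equal weight to the two functions
$$F_k(w)=\tfrac12H_k[w]-\langle e_1\otimes Xz,w\rangle,\qquad H_k=I\otimes X+\Pi_k\otimes Z .$$
By (13), $I\preceq H_k\preceq\kappa I$. Because each $\Pi_k$ is a projection,
$$A_\mu=(I-\bar\Pi)\otimes(X{:}\mu)+\bar\Pi\otimes\big((X+Z){:}\mu\big),\qquad H=I\otimes X+\bar\Pi\otimes Z .$$
Diagonalize $\bar\Pi$ and apply Lemma 10 at each eigenvalue $x\in[0,1]$. This shows that the proximal dissimilarity is at most $B$.

**Step 4: Counting rounds.** View $w$ as $p$ blocks in $\mathbb R^n$. Each $H_k$ couples only disjoint adjacent pairs of blocks, and the linear term lies in block 1. By induction, every vector shared after $T$ rounds vanishes beyond block $T+1$.

Write block $i$ as $y_iz$ plus a vector that is $X$-orthogonal to $z$, and hence also $Z$-orthogonal to $z$. These orthogonal parts contribute a nonnegative amount to $f$ and vanish at the optimum. With $e=y-y^*$, we get
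$$2(f(w)-f^*)\ge\sum_{i\le p}e_i^2+\frac\theta4\sum_{i<p}(e_i-e_{i+1})^2, \tag{16}$$
with equality at $w=0$. Solving the optimality recurrence gives
$$y_i^*\propto\varrho^i+\varrho^{2p+1-i},\qquad\varrho=\frac{\sqrt{1+\theta}-1}{\sqrt{1+\theta}+1}=e^{-2\operatorname{arsinh}(1/\sqrt\theta)}\ge e^{-2/\sqrt\theta}.$$

After $T$ rounds, the terms of (16) with $i>T+1$ still have their initial values. As $p\to\infty$, their share of the initial sum tends to $\varrho^{2(T+1)}$.

By (13), $\sqrt\theta\ge\frac12\Psi(\kappa,B/10)$. So this limit exceeds $\epsilon$ whenever $T+1<\frac18\Psi(\kappa,B/10)\log(1/\epsilon)$. Choosing $p$ large enough for the largest such $T$ proves the theorem. ∎

### D. Proof for Theorem 6

Let $g$ and $H$ be the gradient and Hessian at the current point $w$, and let $\bar\nu=\|g\|_{H^{-1}}$. We use two standard facts about self-concordant functions [18, Section 4.1]:

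- If $\|u\|_H\le r<1$, then $f(w+u)\le f(w)+\langle g,u\rangle-r-\log(1-r)$.
- If $\bar\nu\le1/2$, then $f(w)-f^*\le\bar\nu^2$.

Let $\nu^2=\langle g,v\rangle$. Theorem 3 gives $\|v\|_H\le\nu$ and $\bar\nu^2/8\le\nu^2\le\bar\nu^2$. The first fact, with $r=\nu/(1+\nu)$, shows that the step decreases $f$ by at least $\nu-\log(1+\nu)$. In particular, the iterates stay in the initial sublevel set.

If $\bar\nu>1/2$, the decrease is at least an absolute constant. This happens $O(\Delta)$ times. Otherwise $f(w)-f^*\le1/4$, and the decrease is at least $\nu^2/3\ge(f(w)-f^*)/24$. So $O(\log(1/\epsilon))$ steps of the second kind suffice. ∎

### E. Proof for Theorem 7

**Sampling.** The matrix Chernoff bound [19] states the following. Take $K$ independent, identically distributed positive semidefinite $d\times d$ matrices with mean $Y\succ0$, each at most $\rho'Y$. For $\eta\in(0,1)$, their average lies between $(1-\eta)Y$ and $(1+\eta)Y$, except with probability $2d\exp(-\eta^2K/(3\rho'))$.

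We have $H_k\preceq\rho H$ and $H_k{:}\mu\preceq\rho(H{:}\mu)\preceq\rho B^2A_\mu$. Suppose that
$$K\ge3\rho B^2\eta^{-2}\log(40dT). \tag{17}$$
Then, with probability at least $19/20$, every sampled version of $H$ or $A_\mu$ used in the $T$ rounds has relative error at most $\eta$. We work on this event.

**Error measure.** Once the samples are fixed, each execution of a routine is a linear map, which we mark with a hat. Different executions use different samples. We define errors as follows.

- For $P$, the error is the norm of $\hat P-P$ from $\|\cdot\|_{M^{-1}}$ to $\|\cdot\|_M$. It is unchanged by transposition.
- For $R$, the error is the norm of $\hat R-R$ from $\|\cdot\|_{A_\lambda:\sigma}$ to $\|\cdot\|_M$.
- For $R^\top$, we transpose the computed map and measure it as for $R$.

Let $e\ge\eta$ bound the errors of all child executions, with $e=\eta$ at a leaf. We show that the band has error $O(n^3e)$, provided $n^3e$ is below a small absolute constant.

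**The map $Q$.** By (8) and (9), the maps $R_2$ and $\hat R_2-R_2$ have norms at most $2B$ and $Be$ from $\|\cdot\|_{M_1}$ to $\|\cdot\|_M$. Expanding the product in $Q$ shows that $(\hat Q-Q)/\beta$ has norm $O(e)$ from $\|\cdot\|_{M^{-1}}$ to $\|\cdot\|_M$. The corresponding norm of $Q/\beta$ is at most 1. At a leaf, $Q$ is exact.

**The map $P$.** Let $\|g\|_{M^{-1}}=1$. The formula for $y_i$ in Lemma 8 gives $\|y_i\|_M\le n^2$. Let $E=\max_i\|\hat y_i-y_i\|_M$.

Each step of (4) introduces a perturbation of $M$-norm $O(e)(n^2+E)$. It is propagated by a Chebyshev polynomial of the second kind in $I-2G$, of degree less than $n$. Since $G$ is self-adjoint for the $M$ inner product with spectrum in $[0,1]$, this propagator has norm at most $n$. Hence $E\le O(n^2e)(n^2+E)$, and so $E=O(n^4e)$. The error of $\hat P$ is therefore $O(n^2e)$.

**The map $R$.** Let $u=R_0v$, and let $\hat u$ be its computed value. At a leaf, $\hat u=u$. Otherwise
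$$\hat u-u=R_2(\hat R_1-R_1)v+(\hat R_2-R_2)\hat R_1v .$$
We have $\|(\hat R_1-R_1)v\|_{M_1}\le e\omega$ and $\|\hat R_1v\|_{A_m}\le3\omega$. So (8) and (9) give $\|\hat u-u\|_M\le5Be\omega\le ne\omega$.

By (7), $\|u-v^*\|_M\le n\omega$. Thus $Mu-\sigma v$ has $M^{-1}$-norm at most $n\omega$, and $\|\hat u\|_{A_\lambda}=O(n\omega)$. The computed residual differs from $Mu-\sigma v$ by
$$M(\hat u-u)+(\hat A_\lambda-A_\lambda)\hat u,$$
which has $M^{-1}$-norm $O(ne\omega)$. Combining this with the bound for $\hat P$ shows that $\hat R$ has error $O(n^3e)$.

The transpose of an execution of $R^\top$ has the form $v\mapsto\hat u-\hat P^\top(\hat M\hat u-\sigma v)$, where $\hat u$ is built from transposed child executions. The same estimate therefore applies to it.

**The outer iteration.** Multiplying over the levels, we can choose $\eta=(2\Psi)^{-O(1)}\le1/64$ so that every smallness condition holds and the root error is at most $1/16$. The hypothesis on $K$ then implies (17) when $C$ is large enough.

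The sampled gradient is $\hat H(w^{t-1}-w^*)+z_t$. Here $z_t$ is a sample mean of the vectors $\nabla F_k(w^*)$, so $\mathbb E\|z_t\|^2_{H^{-1}}=\zeta^2/K$. Since $H\preceq2M$ at the root,
$$\|w^t-w^*\|_H\le\Big(\frac78+\frac1{16}+\frac1{32}\Big)\|w^{t-1}-w^*\|_H+2\|z_t\|_{H^{-1}} .$$
Unroll this for $O(\log(2/\epsilon))$ iterations, so that the initial term is at most $\sqrt{\epsilon\Delta}$. The accumulated noise term has unconditional expectation at most $64\zeta/\sqrt K$. By Markov's inequality, it is $O(\zeta/\sqrt K)$ with probability at least $19/20$. A union bound and the identity $f(w)-f^*=\frac12H[w-w^*]$ complete the proof. ∎
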